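# Finite-Sample Analysis of Reinforcement Learning with Arbitrary Function Classes under Coverability and On-Policy Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove a performance bound for reinforcement learning with an arbitrary finite class $\mathcal F$ of action-value functions. The class only has to approximate the action values of each stationary randomized policy under that policy's own stationary distribution. We assume finitely many states and actions, uniform mixing, and coverability, that is, an unknown distribution dominates all stationary distributions up to a factor $C$. We first show that on-policy accuracy forces a form of Bellman completeness on a hidden set of states. We then give an algorithm that finds an $\varepsilon$-optimal policy from one trajectory, without knowing this set. The number of steps is polynomial in $C$, the mixing time, the number of actions, $1/\varepsilon$ and $\log|\mathcal F|$, and does not depend on the number of states. The approximation error must be inverse-polynomially small in the first four of these quantities, but the threshold does not depend on $\mathcal F$. In discounted and episodic problems, restarts replace mixing. The result is statistical: the algorithm is not computationally efficient, and the exponents are large.

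**Keywords:** Markov decision processes, reinforcement learning, general function approximation, on-policy approximation error, coverability, finite-sample analysis

## 1. Introduction

Least-squares policy iteration (LSPI) (Lagoudakis and Parr, 2003) and actor-critic methods fit the value function of a policy on states that the policy visits. The natural measure of a function class is therefore its *on-policy error*: the error in approximating the value function of $\pi$ under the stationary distribution $\rho^\pi$. Lazaric et al. (2012) bounded the loss of LSPI in terms of this error. Besides mixing and a concentrability condition, their bound needs linearly independent features and a distribution that lies below every $\rho^\pi$, up to a constant. The last condition says that every policy already explores. They showed that LSPI can fail without it, and asked whether such conditions can be removed in other settings.

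Later work has addressed this difficulty in three ways. **1)** One may keep the on-policy error and assume that the sampling distribution covers an optimal policy (Kakade and Langford, 2002; Agarwal et al., 2021; Arda and Eryilmaz, 2026). **2)** One may explore, and require accuracy under the distributions of *other* policies. Examples are the transfer error of Agarwal et al. (2020) and the locally bounded Bellman misspecification of Li and Yang (2024). **3)** One may require all action-value functions to be nearly linear in known features, in supremum norm. Weisz et al. (2023) proved that this suffices for online learning in layered problems. Mhammedi (2024) and Ke et al. (2026) studied the computational side, and Tkachuk et al. (2024) the offline case.

For general function classes, the counterpart of concentrability in online learning is *coverability* (Xie et al., 2023). It asks that a dominating distribution exists, but gives the learner no access to it. The known polynomial bounds under coverability need Bellman completeness (Xie et al., 2023), a second class that contains density ratios (Amortila et al., 2024a), or a simulator that can return to visited states (Mhammedi et al., 2024). With offline transitions, concentrability and exact realizability of all value functions are not enough (Foster et al., 2022).

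In this paper, we show that under mixing and coverability, a small on-policy error for all stationary randomized policies is enough. The class is arbitrary, and the learner follows a single trajectory. To the best of our knowledge, the result is new even for episodic problems in which the class approximates every $Q^\pi$ in supremum norm (Corollary 6). It removes the lower-bounding distribution and the linear structure from the analysis of Lazaric et al. (2012). The price is a different algorithm, a polynomial loss in the rates, and an error taken over all randomized policies instead of the greedy ones.

The analysis gives three main insights. First, in any uniformly mixing MDP, suppose that the action taken in some states matters to *one* policy. Then, for *every* policy, the value of visiting those states is close to a linear combination of ordinary action-value functions (Theorem 2). Under coverability this yields a hidden set of states, which we call a *core*, on which the class behaves as if it were Bellman complete (Theorem 3). Second, imitation turns a mixture of past policies into one stationary policy with the same distribution on the core. This makes past exploration on-policy. Third, a wrong guess of the core that leads to a failed prediction, without reaching new states, refutes a polynomial fraction of all the remaining guesses. We also show that the on-policy error can be superpolynomially smaller than the off-policy error (Lemma 11).

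The rest of the paper is organized as follows. Section 2 sets the notation and Section 3 describes the algorithm. Section 4 proves the structural results. Section 5 derives the performance bound and compares the two notions of error. Section 6 concludes.

## 2. Preliminaries

We consider an MDP with a finite state space $\mathcal X$ of arbitrary size, $A$ actions, transition kernel $P$, and rewards $r(x,a)\in[0,1]$. Policies are stationary and randomized. A policy $\pi$ induces a kernel $P^\pi$ on $\mathcal X$. For a measure $\rho$ and a function $f$ on $\mathcal X$, we write $\rho(f)=\sum_x\rho(x)f(x)$.

**Assumption 1 (Uniform mixing)** *There is an integer $H\ge1$ such that every policy $\pi$ has a stationary distribution $\rho^\pi$ with $\|(P^\pi)^j(x,\cdot)-\rho^\pi\|_1\le 2\cdot2^{-\lfloor j/H\rfloor}$ for all $x$ and $j\ge0$.*

**Assumption 2 (Coverability)** *There is a distribution $\mu$ on $\mathcal X$ such that $\rho^\pi\le C\mu$ for every policy $\pi$.*

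The learner knows $H$ and $C$, but not $\mu$. Let $J(\pi)$ be the average reward of $\pi$, and $J^*=\max_\pi J(\pi)$. For $f:\mathcal X\to\mathbb R$, define
$$Q^\pi(x,a)=\sum_{j\ge0}\big(\mathbb E^\pi_{x,a}\,r(X_j,A_j)-J(\pi)\big),\qquad G^\pi f(x,a)=\sum_{j\ge1}\big(\mathbb E^\pi_{x,a}f(X_j)-\rho^\pi(f)\big).$$
The *on-policy error* of a finite class $\mathcal F$ of state-action functions is
$$E(\mathcal F)=\sup_\pi\ \min_{\varphi\in\mathcal F}\ \min_{b:\mathcal X\to\mathbb R}\Big(\sum_{x,a}\rho^\pi(x)\pi(a|x)\big(Q^\pi(x,a)-\varphi(x,a)-b(x)\big)^2\Big)^{1/2}.$$
Because of the free baseline $b$, it is enough to approximate either action values or advantages.

We identify state-action functions that differ by a function of the state. We represent each by its centered version, for which $\sum_aq(x,a)=0$. With this convention, let
$$\operatorname{gap}q(x)=\|q(x,\cdot)\|_2,\qquad \langle h,q\rangle_\pi=\sum_{x,a}\rho^\pi(x)h(x,a)q(x,a),\qquad \|q\|_\pi^2=\langle q,q\rangle_\pi .$$
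We write $(\pi'-\pi)\cdot q$ for the function $x\mapsto\sum_a(\pi'(a|x)-\pi(a|x))q(x,a)$. Its absolute value is at most $2\operatorname{gap}q$. The *influence* of a state under $\pi$ is
$$I^\pi(x)=\rho^\pi(x)\operatorname{gap}Q^\pi(x).$$

Fix an accuracy $\varepsilon\in(0,1)$, and set $\xi=\varepsilon/(12HA)$ and $R=4H\sqrt A$. Let $\Delta_\xi$ be the set of action distributions with all entries at least $\xi$. Let $\Pi$ be the set of policies with values in $\Delta_\xi$, and $J_\Pi=\max_{\pi\in\Pi}J(\pi)$.

Let $U=\max\{H,A,C,1/\varepsilon,U_0\}$, where $U_0$ is a large absolute constant. We write $y\lesssim z$, or $y=O(z)$, if $|y|\le U^cz$ for an absolute constant $c$. For $y\le1/U$, the notation $z\ll y$ means that $z=y^c$ for a sufficiently large absolute constant $c$. The constants hidden in $\lesssim$ never depend on those hidden in $\ll$.

The following facts are proved in Appendix A.1.

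**Lemma 1** *Let $\pi,\pi'\in\Pi$ and $|f|\le1$.*

*(i) We have*
$$J(\pi')-J(\pi)=\rho^\pi\big((\pi'-\pi)\cdot Q^{\pi'}\big)=\rho^{\pi'}\big((\pi'-\pi)\cdot Q^{\pi}\big),$$
$$Q^{\pi'}-Q^\pi=G^\pi\big[(\pi'-\pi)\cdot Q^{\pi'}\big]=G^{\pi'}\big[(\pi'-\pi)\cdot Q^{\pi}\big].$$
*The same identities hold with $\rho^\pi(f)$ and $G^\pi f$ in place of $J(\pi)$ and $Q^\pi$.*

*(ii) $\operatorname{gap}Q^\pi\le R$, $\operatorname{gap}G^\pi f\le R$, and $\|G^\pi f\|_\pi\lesssim\rho^\pi(f^2)^{1/2}$. Moreover, $J_\Pi\ge J^*-\varepsilon/2$.*

*(iii) Let $d=\rho^\pi(\|\pi'-\pi\|_1)$. Then $\|\rho^{\pi'}-\rho^\pi\|_1\lesssim d$. Each of $\|G^{\pi'}f-G^\pi f\|_\pi$, $\|Q^{\pi'}-Q^\pi\|_\pi$ and $\|I^{\pi'}-I^\pi\|_1$ is $O(\sqrt d)$. If $\|\pi'-\pi\|_1\le s$ in every state, then $G^{\pi'}f-G^\pi f$ and $Q^{\pi'}-Q^\pi$ have gap $O(s)$ in every state.*

*(iv) For $\alpha\in(0,1/2]$, let $\lambda=\alpha\rho^{\pi'}/((1-\alpha)\rho^\pi+\alpha\rho^{\pi'})$, with $0/0=0$. The policy*
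$$\operatorname{mix}_\alpha(\pi,\pi')=\pi+\lambda(\pi'-\pi)$$
*belongs to $\Pi$. Its stationary state-action distribution is the mixture of those of $\pi$ and $\pi'$ with weights $1-\alpha$ and $\alpha$. Moreover, $\rho^\pi(\lambda)\le2\alpha$.*

Part (iv) is the classical construction of Derman and Strauch (1966), and it extends to any finite mixture. The learner cannot execute the resulting policy, since $\lambda$ is unknown.

Let $\operatorname{clip}q$ be the projection of each $q(x,\cdot)$ onto the Euclidean ball of radius $R$. We replace each $\varphi\in\mathcal F$ by $\operatorname{clip}\varphi$, and keep $E(\mathcal F)$ for the error of the original class. Then
$$\min_{\varphi\in\mathcal F}\|Q^\pi-\varphi\|_\pi\le E(\mathcal F)/\sqrt\xi\qquad\text{for all }\pi\in\Pi.\tag{1}$$

## 3. Cloning and Elimination

The algorithm uses the parameters
$$1/U\gg\theta\gg\tau\gg\eta\gg\beta\gg\alpha\gg\omega_1\gg\omega_2\gg\zeta,\qquad T=\lceil\beta^{-2}\rceil .$$
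Each is a fixed power of $U$. We choose $U_0$ last, so that $\log(1/\zeta)\le U$. Let $\kappa_i=\omega_i^{-c_0}$ for $i=1,2$, where $c_0$ is the constant of Theorem 3. Let $\kappa_3=3R\kappa_2$ and $m=\lceil(2\kappa_3R/\omega_2)^2\rceil$. We build two families from $\mathcal F$.

- $\mathcal D$ consists of the unions of at most $\kappa_2$ sets of the form $\{\operatorname{gap}\varphi>\omega_i/4\}$, with $\varphi\in\mathcal F$ and $i\in\{1,2\}$.
- $\mathcal Q$ consists of the functions $1_D\operatorname{clip}\big(\frac{\kappa_3}m\sum_{j=1}^m\pm\varphi_j\big)$, with $\varphi_j\in\mathcal F$ and $D\in\mathcal D\cup\{\mathcal X\}$.

Note that $\mathcal Q=-\mathcal Q$, and that $\log(|\mathcal D||\mathcal Q|)\le U^{c}\log(2|\mathcal F|)$ for an absolute constant $c$.

A *hypothesis* is a pair $(D,q)\in\mathcal D\times\mathcal Q$. Given a base policy $\pi$, it defines a policy $\nu$ and a function $F$. On $D$, the distribution $\nu(x)$ maximizes $p\cdot q(x,\cdot)$ over $p\in\Delta_\xi$. Off $D$, we set $\nu=\pi$. We let $F=(\nu-\pi)\cdot q$, so that $0\le F\le2R\,1_D$. If $q=Q^\nu$, then Lemma 1(i) gives $q=Q^\pi+G^\pi F$ and $J(\nu)=J(\pi)+\rho^\pi(F)$. Both right-hand sides can be estimated by following $\pi$.

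In Algorithm 1, every expression involving the unknown MDP stands for an estimate with error at most $\zeta$. The estimates are computed from fresh steps of the trajectory, as described in Appendix A.2.

---

**Algorithm 1** Cloning and elimination.

Set $v=1$, and let $\nu_0$ be the uniform policy. For phases $k=1,\dots,T$:

1. **Cloning.** Let $\bar\pi$ be the equal-weight mixture of $\nu_0,\dots,\nu_{k-1}$ in the sense of Lemma 1(iv), and $\bar\rho=\rho^{\bar\pi}$. Start from the uniform policy $\pi$. While some $q\in\mathcal Q$ has $\bar\rho((\pi-\bar\pi)\cdot q)>\omega_1$, replace each $\pi(x)$ by the Euclidean projection of $\pi(x)-\omega_1q(x,\cdot)/(2R^2)$ onto $\Delta_\xi$. Write $\rho=\rho^\pi$ for the final $\pi$.

2. **Hypotheses.** Let $\mathcal V$ be the set of pairs $(D,q)$ such that, for all $q',q''\in\mathcal Q$,
   - (T1) $|\langle1_Dq',q''\rangle_{\bar\pi}-\langle1_Dq',q''\rangle_\pi|\le\beta^2$;
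   - (T2) $|\langle q',Q^\pi+G^\pi F-q\rangle_\pi|\le\beta^2$;
   - (T3) $J(\pi)+\rho(F)\ge v$.

3. **Elimination.** While $\mathcal V$ is not empty:
   - (a) Let $w(x)$ be the fraction of hypotheses in $\mathcal V$ whose set contains $x$. Choose $(D,q)\in\mathcal V$ minimizing $(\rho+\bar\rho)(D\cap\{w<\theta\})$. Let $\nu$ and $F$ be its policy and function.
   - (b) If $J(\nu)\ge v-\varepsilon/8$, **return** $\nu$.
   - (c) If some $q'\in\mathcal Q$ has $\|q'\|_\pi^2\le\beta^2$ and $\rho^\nu(1_D\operatorname{gap}q')>\eta$, set $\nu_k=\nu$ and end the phase.
   - (d) For each hypothesis $i\in\mathcal V$, with set $D^i$, let $f_i=1_{D^i}\,\theta F/(2R\max\{w,\theta\})$. Remove $i$ unless some $q_i\in\mathcal Q$ satisfies
   $$\max_{q'\in\mathcal Q}|\langle q',G^\pi f_i-q_i\rangle_\pi|\le\tau,\qquad\big|\rho^\nu(f_i)-\rho(f_i)-\rho^\nu((\nu-\pi)\cdot q_i)\big|\le\tau .$$
   - (e) If the fraction removed is less than $\tau$, set $\nu_k=\nu$ and end the phase.

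4. If $\mathcal V$ is empty, decrease $v$ by $\varepsilon/8$ and go back to step 2.

---

Step 1 is a standard boosting procedure for matching expectations (Hébert-Johnson et al., 2018). Step 2 follows the optimistic elimination scheme of Jiang et al. (2017). Step 3 is related to the halving algorithm (Littlestone, 1988).

## 4. The Structure of On-Policy Approximation

In this section, we show what on-policy accuracy implies about the MDP. We state two theorems and discuss them before giving the proofs. For $\pi\in\Pi$ and $\kappa\ge1$, let
$$\mathcal K(\pi,\kappa)=\kappa\cdot\operatorname{conv}\{\pm Q^\nu:\ \nu\in\Pi,\ \rho^\nu\ge\rho^\pi/\kappa\}.$$
Each $Q^\nu$ in this definition belongs to a policy that covers $\rho^\pi$, so Equation 1 controls its error under $\rho^\pi$. We have $\mathcal K(\pi,\kappa)+\mathcal K(\pi,\kappa')\subset\mathcal K(\pi,\kappa+\kappa')$, and $s\mathcal K(\pi,\kappa)\subset\mathcal K(\pi,s\kappa)$ for $s\ge1$. We write $\operatorname{dist}_\pi$ for the distance in $\|\cdot\|_\pi$.

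**Theorem 2** *Let Assumption 1 hold, and let $\pi,\pi'\in\Pi$. Suppose that $|f|\le1$ and $\rho^\pi|f|\le I^{\pi'}$ in every state. Then for every $t\in(0,1/2]$,*
$$\operatorname{dist}_\pi\big(G^\pi f,\ \mathcal K(\pi,Rt^{-54})\big)\lesssim\sqrt t .$$

**Theorem 3** *There is an absolute constant $c_0$ with the following property. Let Assumptions 1 and 2 hold, let $0<\omega\le1/U$ and $\kappa=\omega^{-c_0}$, and suppose that $E(\mathcal F)\le1/\kappa$. Then there is a union $D$ of at most $\kappa$ sets $\{\operatorname{gap}\varphi>\omega/4\}$, $\varphi\in\mathcal F$, such that for every $\pi\in\Pi$,*

*(a) $\sum_{x\notin D}I^\pi(x)\le\omega$;*

*(b) $\operatorname{dist}_\pi(G^\pi f,\mathcal K(\pi,\kappa))\le\omega$ whenever $|f|\le1_D$.*

*We call such a set an $\omega$-core.*

**Remark 1** By (a), the actions taken outside a core hardly affect the average reward. By (b), every bounded reward supported on the core has an action-value function that is approximated on-policy by combinations of members of $\mathcal F$. Nothing is claimed about rewards outside the core.

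**Remark 2** Weisz et al. (2023) observed that under linear realizability in supremum norm, functions dominated by action gaps have linear expectations. Lemma 4 below adapts their idea. Their layered setting allows a policy to be changed before and after a given stage independently. Here one stationary policy determines both the value function and the norm in which it is approximated. The new content of Theorem 2 is that $\pi$ and $\pi'$ may be unrelated.

**Lemma 4** *Let $\nu\in\Pi$, $|f|\le\operatorname{gap}Q^\nu$ and $s\in(0,1]$. There are $\nu^+,\nu^-\in\Pi$ with $\rho^{\nu^\pm}\ge\rho^\nu/2$, with $\|\nu^\pm-\nu\|_1\le2s$ in every state, and with*
$$\Big\|G^\nu f-\frac{2A}s\big(Q^{\nu^+}-Q^{\nu^-}\big)\Big\|_\nu\lesssim\sqrt s .$$

**Proof** Let $p^\pm=\frac1A\pm\frac{fQ^\nu}{2A(\operatorname{gap}Q^\nu)^2}$, where the second term is zero if the gap is zero. Then $p^\pm\in\Pi$ and $(p^+-p^-)\cdot Q^\nu=f/A$. Define
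$$\nu^\pm=\operatorname{mix}_{1/2}\big(\nu,\nu+s(p^\pm-\nu)\big)=\nu+s\lambda^\pm(p^\pm-\nu).$$
Lemma 1(iii) gives $\rho^\nu(|\lambda^\pm-1/2|)\lesssim s$. By Lemma 1(i),
$$Q^{\nu^\pm}-Q^\nu=s\,G^\nu\big[\lambda^\pm(p^\pm-\nu)\cdot Q^{\nu^\pm}\big].$$
Replacing $Q^{\nu^\pm}$ by $Q^\nu$ and $\lambda^\pm$ by $1/2$ changes the right-hand side by $O(s^{3/2})$ in $\|\cdot\|_\nu$. Subtracting the two resulting relations proves the claim. ■

**Proof [Theorem 2]** Write $\rho=\rho^\pi$. The distance from a point to a convex set in a Hilbert space is the largest separation by a unit vector. It therefore suffices to prove
$$\langle h,G^\pi f\rangle_\pi-\sup_{q\in\mathcal K(\pi,Rt^{-54})}\langle h,q\rangle_\pi\le O(\sqrt t)\qquad\text{whenever }\|h\|_\pi\le1 .$$
The first term is at most $R$, and the supremum is nonnegative. We may thus assume that
$$|\langle h,Q^\nu\rangle_\pi|\le t^{54}\qquad\text{for all }\nu\in\Pi\text{ with }\rho^\nu\ge t^{12}\rho,\tag{2}$$
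since otherwise the supremum exceeds $R$. It remains to show that $\langle h,G^\pi f\rangle_\pi\lesssim\sqrt t$. For each policy $\nu$, define a signed measure $m^\nu$ on $\mathcal X$ by $m^\nu(g)=\langle h,G^\nu g\rangle_\pi$.

*Step 1: $m^\nu$ avoids states with a gap.* Let $\rho^\nu\ge2t^{12}\rho$. Apply Lemma 4 to the function $\operatorname{sign}(m^\nu)\operatorname{gap}Q^\nu$ with $s=t^{36}$. Using Equation 2 and $\|\cdot\|_\pi\le t^{-6}\|\cdot\|_\nu$, we obtain
$$|m^\nu|(\operatorname{gap}Q^\nu)\lesssim t^{54}/s+t^{-6}\sqrt s\lesssim t^{12}.\tag{3}$$

*Step 2: a policy between $\pi$ and $\pi'$.* Let $\nu^\circ$ minimize the continuous function
$$\Psi(\nu)=\rho(\|\nu-\pi\|_1)+t^{-1}\|I^\nu-I^{\pi'}\|_1$$
over the compact set $\Pi$. Since $\Psi(\pi')\le2$, we have $\|I^{\nu^\circ}-I^{\pi'}\|_1\le2t$. From now on, let $\nu=\operatorname{mix}_{4t^{12}}(\nu^\circ,\pi)$. Then $\rho^\nu\ge4t^{12}\rho$, and Lemma 1 gives
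$$\|I^\nu-I^{\nu^\circ}\|_1\lesssim t^6,\qquad\|I^\nu-I^{\pi'}\|_1\lesssim t .\tag{4}$$

Let $S=\{|m^\nu|>t\rho^\nu\}$. We claim that, whenever $|g|\le\operatorname{gap}Q^\nu$,
$$\rho^\nu(1_S\operatorname{gap}Q^\nu)\lesssim t^{11},\qquad\rho^\nu(1_S\operatorname{gap}G^\nu g)\lesssim t^3 .\tag{5}$$
The first bound follows from Equation 3. For the second, take $\nu^\pm$ from Lemma 4 for $g$, with $s=t^6$. Equation 3 applies to $\nu^\pm$. Hence the states with $|m^{\nu^\pm}|>t\rho^\nu/2$ contribute $O(t^{11})$ to $\rho^\nu(1_S\operatorname{gap}Q^{\nu^\pm})$.

On the rest of $S$, we have $|m^{\nu^\pm}-m^\nu|\ge t\rho^\nu/2$. Lemma 1(iii) gives $\|m^{\nu^\pm}-m^\nu\|_1\lesssim t^6$, so this part has $\rho^\nu$-mass $O(t^5)$. Since $\operatorname{gap}Q^{\nu^\pm}\le\operatorname{gap}Q^\nu+O(t^6)$, it also contributes $O(t^{11})$. Lemma 4 now bounds the second quantity in Equation 5 by $O(t^{11}/s+\sqrt s)=O(t^3)$.

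*Step 3: $\nu$ is close to $\pi$ on $S$.* Let $\nu'=\nu+t^41_S(\pi-\nu)$. We have
$$\|I^{\nu'}-I^\nu\|_1\le\rho^{\nu'}\big(\operatorname{gap}(Q^{\nu'}-Q^\nu)\big)+(\rho^{\nu'}-\rho^\nu)(g),\qquad g=\operatorname{sign}(\rho^{\nu'}-\rho^\nu)\operatorname{gap}Q^\nu .$$
By Lemma 1(i),
$$Q^{\nu'}-Q^\nu=t^4G^{\nu'}\big[1_S(\pi-\nu)\cdot Q^\nu\big],\qquad(\rho^{\nu'}-\rho^\nu)(g)=t^4\rho^{\nu'}\big(1_S(\pi-\nu)\cdot G^\nu g\big).$$
We use Equation 5 and $\|\rho^{\nu'}-\rho^\nu\|_1\lesssim t^4$. The first term is $O(t^4(t^{11}+t^4)^{1/2})$, and the second is $O(t^4(t^3+t^4))$. Together with Equation 4, this gives $\|I^{\nu'}-I^{\nu^\circ}\|_1\lesssim t^6$.

In every state, $\nu$ lies between $\nu^\circ$ and $\pi$. The inequality $\Psi(\nu^\circ)\le\Psi(\nu')$ therefore yields
$$t^4\rho(1_S\|\nu-\pi\|_1)\le t^{-1}\|I^{\nu'}-I^{\nu^\circ}\|_1,\qquad\text{so}\qquad\rho(1_S\|\nu-\pi\|_1)\lesssim t .$$

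*Step 4: $m^\nu$ is close to $m^\pi$.* Let $\tilde\nu$ equal $\nu$ on $S$ and $\pi$ elsewhere, and let $|g|\le1$. Step 3 and Lemma 1(iii) give $m^{\tilde\nu}(g)-m^\pi(g)\lesssim\sqrt t$. Lemma 1(i) gives
$$m^{\tilde\nu}(g)-m^\nu(g)=m^\nu\big((\tilde\nu-\nu)\cdot G^{\tilde\nu}g\big)\lesssim|m^\nu|(S^c)\le t .$$
Thus $\|m^\pi-m^\nu\|_1\lesssim\sqrt t$.

*Step 5: conclusion.* Let $B=\{\operatorname{gap}Q^\nu\ge t\}$. Step 4 and Equation 3 give $m^\pi(f1_B)\lesssim\sqrt t+t^{11}$. By the hypothesis on $f$ and Equation 4,
$$\rho(|f|1_{B^c})\le\sum_{x\notin B}I^{\pi'}(x)\lesssim t .$$
Lemma 1(ii) then gives $m^\pi(f1_{B^c})\lesssim\sqrt t$. ■

**Proof [Theorem 3]** Take $\omega\gg a\gg t$, and let $e=E(\mathcal F)/\sqrt\xi$. For $c_0$ large, we have $e\le a^2$. We discard the states with $\mu(x)=0$, which have no stationary mass.

*Step 1: a covering policy.* We use a logarithmic barrier, in the spirit of Amortila et al. (2024b). The stationary distributions of policies in $\Pi$ form a compact convex set. Let $\rho_0=\rho^{\pi_0}$ maximize $\sum_x\mu(x)\log(\rho(x)+a\mu(x))$ over this set. First-order optimality gives, for all $\pi\in\Pi$,
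$$\rho^\pi\Big(\frac{\mu}{\rho_0+a\mu}\Big)\le\rho_0\Big(\frac{\mu}{\rho_0+a\mu}\Big)\le1 .$$
Let $Z=\{\rho_0\ge a\mu\}$. Then $\rho^\pi(Z^c)\le2a$, and $\rho^\pi\le(C/a)\rho_0$ on $Z$.

*Step 2: construction.* Start with $D=\emptyset$. While some $\pi\in\Pi$ violates (a), let $\pi'=\operatorname{mix}_a(\pi,\pi_0)$. Choose $\varphi\in\mathcal F$ with $\|Q^{\pi'}-\varphi\|_{\pi'}\le e$, and add $S=\{\operatorname{gap}\varphi>\omega/4\}$ to $D$.

Since $\|I^{\pi'}-I^\pi\|_1\lesssim\sqrt a$, before the addition we have $\rho^{\pi'}(1_{D^c}\operatorname{gap}\varphi)>\omega/2$. Hence $\rho^{\pi'}(S\setminus D)\ge\omega/(4R)$, and $\mu(D)$ increases by at least $\omega/(4RC)$. The process stops after $O(1/\omega)$ additions, and then (a) holds.

*Step 3: property (b).* Fix one added set $S$, with its policy $\pi'$. Fix also any $\pi\in\Pi$ and $|f|\le1_S$. Let $S'=S\cap Z\cap\{\operatorname{gap}Q^{\pi'}\ge\omega/8\}$. On $Z$, we have $\rho^\pi\le(C/a^2)\rho^{\pi'}$. Markov's inequality therefore gives
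$$\rho^\pi(S\setminus S')\le2a+(C/a^2)(8e/\omega)^2 .$$
On $S'$, we have $\rho^\pi\le MI^{\pi'}$ with $M=8C/(a^2\omega)$. Apply Theorem 2 to $f1_{S'}/M$, and Lemma 1(ii) to $f1_{S\setminus S'}$. We obtain
$$\operatorname{dist}_\pi\big(G^\pi f,\mathcal K(\pi,MRt^{-54})\big)\lesssim M\sqrt t+\sqrt a+a/\omega .$$
A function with $|f|\le1_D$ is a sum of $O(1/\omega)$ such pieces. The total error is at most $\omega$, and the total constant is at most $\kappa$ when $c_0$ is large. ■

## 5. Finite-Sample Analysis

### 5.1 Performance Bound

We now state the main theorem.

**Theorem 5** *There are absolute constants $c$ and $U_0$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon,\delta\in(0,1)$, and let $U=\max\{H,A,C,1/\varepsilon,U_0\}$. Let $\mathcal F$ be any finite class with $E(\mathcal F)\le U^{-c}$. With probability at least $1-\delta$, Algorithm 1 stops after at most*
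$$U^c\log^2(2|\mathcal F|/\delta)$$
*steps of a single trajectory, started in any state, and returns a policy $\hat\pi$ with $J(\hat\pi)\ge J^*-\varepsilon$.*

**Remark 1** Given a budget of $n$ steps and an upper bound $\bar E$ on $E(\mathcal F)$, we may tune $\varepsilon$ to obtain, with probability at least $1-\delta$,
$$J^*-J(\hat\pi)\le U_0\max\{H,A,C\}\Big(\bar E+\frac{\log^2(2|\mathcal F|/\delta)}n\Big)^{1/c}.$$
The size of the class enters only the estimation error. Enlarging the class therefore never amplifies the approximation error. An infinite class may be replaced by a finite cover in supremum norm, which adds the radius of the cover to $\bar E$.

**Remark 2** Assumption 2 cannot simply be deleted. Consider an episodic binary tree of depth $h$ with one rewarded leaf. Every $Q^\pi$ vanishes off the path to that leaf. For $e\le1/2$, a class of log-size $O(h\log(1/e))$, with an absolute constant, thus approximates all of them within $e$, for all positions of the leaf. Yet finding the leaf takes order $2^h$ episodes.

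**Remark 3** Lazaric et al. (2012) take the approximation error over the greedy policies of the class only. Once the lower-bounding distribution is removed, this is not enough for any algorithm. Let the states be drawn independently and uniformly from a set of size $N$, so that $H=C=1$. The first action pays $0$. In each state, an unknown one of two other actions pays $1$ and the remaining one pays $0$. For $\mathcal F=\{0\}$, with ties broken toward the first action, the only greedy policy has zero error. Learning nevertheless takes order $N$ samples.

Mixing is not needed when the problem has restarts.

**Corollary 6** *Theorem 5 holds without Assumption 1 in the following two settings.*

*(i) A discounted MDP in which the learner may restart from a fixed distribution $\sigma$. Here $H=\lceil1/(1-\gamma)\rceil$ and $J(\pi)=(1-\gamma)\sigma(V^\pi)$. Assumption 2 and $E(\mathcal F)$ refer to normalized discounted occupancies and discounted action values.*

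*(ii) An episodic MDP with $h\ge2$ layers. Here $H=3h$, and $J(\pi)$ is the episodic value divided by $2h$. Assumption 2 and $E(\mathcal F)$ refer to layer-averaged occupancies and episodic action values.*

**Proof** In (i), restart with probability $1-\gamma$ at each step. In (ii), insert between episodes a simulated waiting state, which is left with probability $1/h$. From any state, the chain in (ii) is in the waiting state after $h$ steps with probability at least $1/4$. Both chains thus satisfy Assumption 1.

The stationary distribution in (i) is the discounted occupancy. In (ii), it puts mass $1/2$ on the waiting state and mass $1/2$ on the layer-averaged occupancy. In both cases, the action values change only by a function of the state. ■

We prove Theorem 5 through four lemmas. Throughout, we assume that $E(\mathcal F)\le\zeta$ and that all estimates have error at most $\zeta$. Let $D_1$ be an $\omega_1$-core and $D_2$ an $\omega_2$-core. Both belong to $\mathcal D$. We use two consequences of Theorem 3, valid for all $\pi\in\Pi$.

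First, every $q\in\mathcal K(\pi,\kappa_1)$ satisfies $\rho^\pi(1_{D_2^c}\operatorname{gap}q)\le\kappa_1^2\omega_2\le\omega_1$. Hence
$$\rho^\pi(1_{D_2^c}\operatorname{gap}G^\pi f)\le2\omega_1\qquad\text{whenever }|f|\le1_{D_1}.\tag{6}$$

Second, if $\operatorname{gap}g\le R$, then
$$\operatorname{dist}_\pi(g,\mathcal Q)\le\operatorname{dist}_\pi\big(g,\mathcal K(\pi,\kappa_3)\big)+\omega_2 .\tag{7}$$
Indeed, by Equation 1, each member of $\mathcal K(\pi,\kappa_3)$ is within $\kappa_3^{3/2}\zeta/\sqrt\xi\le\omega_2/2$ of $\kappa_3\operatorname{conv}(\mathcal F\cup-\mathcal F)$. An average of $m$ independent draws from the convex combination has expected error at most $\kappa_3R/\sqrt m\le\omega_2/2$. Clipping can only move the result closer to $g$. The approximant obtained in this way remains in $\mathcal Q$ when multiplied by $1_{D_2}$.

**Lemma 7 (Cloning)** *Step 1 stops after $O(\omega_1^{-2})$ updates. Its output satisfies $\rho(f)-\bar\rho(f)\lesssim\omega_1$ whenever $|f|\le1_{D_1}$.*

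**Proof** Since $\bar\pi\in\Pi$ and projections are non-expansive, each update decreases $\bar\rho(\|\pi-\bar\pi\|_2^2)$ by at least $\omega_1^2/(4R^2)$. This proves the first claim. At the end, $|\bar\rho((\pi-\bar\pi)\cdot q)|\le2\omega_1$ for all $q\in\mathcal Q$.

Let $\pi'$ equal $\pi$ on $D_2$ and $\bar\pi$ elsewhere. Along the segment $\pi_s=\pi+s(\pi'-\pi)$, the derivative of $\rho^{\pi_s}(f)$ is $\rho^{\pi_s}((\pi'-\pi)\cdot G^{\pi_s}f)$. By Equation 6, it follows that $|\rho^{\pi'}(f)-\rho(f)|\le4\omega_1$.

Next, Lemma 1(i) gives
$$G^{\pi'}f=G^{\bar\pi}f+G^{\bar\pi}\big[(\pi'-\bar\pi)\cdot G^{\pi'}f\big].$$
The function in brackets is bounded by $2R\,1_{D_2}$. Theorem 3(b), applied to both cores, and Equation 7 provide $q\in\mathcal Q$ with $\|q-G^{\pi'}f\|_{\bar\pi}\lesssim\omega_1$ and $1_{D_2}q\in\mathcal Q$. Therefore
$$\rho^{\pi'}(f)-\bar\rho(f)=\bar\rho\big((\pi'-\bar\pi)\cdot G^{\pi'}f\big)=\bar\rho\big((\pi-\bar\pi)\cdot1_{D_2}q\big)+O(\omega_1)=O(\omega_1).\qquad■$$

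**Lemma 8 (A correct hypothesis)** *In every phase, some hypothesis $(D_1,q^*)$ passes (T1) and (T2). It also passes (T3) whenever $v\le J_\Pi-\varepsilon/8$.*

**Proof** Test (T1) compares $\bar\rho$ and $\rho$ on a function bounded by $R^21_{D_1}$. It is passed by Lemma 7.

Consider the policies in $\Pi$ that equal $\pi$ outside $D_1$. They are the policies of a finite unichain MDP, whose actions on $D_1$ are the vertices of $\Delta_\xi$. By the optimality equation (Puterman, 1994, Section 8.4), there is an optimal $\nu^*$ among them that is greedy with respect to $Q^{\nu^*}$ in every state of $D_1$. Let
$$F^*=(\nu^*-\pi)\cdot Q^{\nu^*}=1_{D_1}\max_{p\in\Delta_\xi}(p-\pi)\cdot Q^{\nu^*}.$$
By Lemma 1(i), $Q^{\nu^*}=Q^\pi+G^\pi F^*$ and $J(\nu^*)=J(\pi)+\rho(F^*)$.

Theorem 3(b) and Equation 7 provide $q^*\in\mathcal Q$ with $\|q^*-Q^{\nu^*}\|_\pi\lesssim\omega_1$. The function $F$ of $(D_1,q^*)$ satisfies $|F-F^*|\le2\operatorname{gap}(q^*-Q^{\nu^*})$. Hence
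$$\|Q^\pi+G^\pi F-q^*\|_\pi\lesssim\omega_1,\qquad J(\pi)+\rho(F)=J(\nu^*)+O(\omega_1).$$
The first relation gives (T2).

Finally, take an optimal policy in $\Pi$ and move it linearly to $\pi$ outside $D_1$. By Theorem 3(a), the derivative of $J$ along this segment is at most $2\omega_1$ in absolute value. Thus $J(\nu^*)\ge J_\Pi-2\omega_1$, which gives (T3). ■

The next lemma concerns the policy $\nu$ chosen in step 3(a). Its set $D$ need not be a core.

**Lemma 9 (Prediction)** *Suppose that the algorithm reaches step 3(d). For every $f$ with $|f|\le1_{D_1}$, there is $q_f\in\mathcal Q$ with*
$$\|q_f-G^\pi f\|_\pi\lesssim\eta,\qquad\rho^\nu(f)-\rho(f)-\rho^\nu\big((\nu-\pi)\cdot q_f\big)\lesssim\eta .$$
*There is also $q_r\in\mathcal Q$ with*
$$\|q_r-Q^\pi\|_\pi\lesssim\eta,\qquad J(\nu)-J(\pi)-\rho^\nu\big((\nu-\pi)\cdot q_r\big)\lesssim\eta .$$
*In particular, step 3(d) never removes a hypothesis whose set is $D_1$.*

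**Proof** Let $\pi_\alpha=\operatorname{mix}_\alpha(\pi,\nu)=\pi+\lambda(\nu-\pi)$. Then $\rho^{\pi_\alpha}\ge\rho/2$ and $\rho^{\pi_\alpha}\ge\alpha\rho^\nu$. Applying Lemma 1(i) to $\nu$ and $\pi_\alpha$ gives, for every state function $f$,
$$(1-\alpha)\big(\rho^\nu(f)-\rho(f)\big)=\rho^\nu\big((1-\lambda)(\nu-\pi)\cdot G^{\pi_\alpha}f\big).\tag{8}$$
The same identity holds with $J$ and $Q^{\pi_\alpha}$.

We first show that the unknown weight $\lambda$ is negligible on $D_2$. Let $f'=\lambda1_{D_2}$, so that $\rho(f')\le2\alpha$. By Theorem 3(b) and Equation 7, some $q'\in\mathcal Q$ has $\|q'-G^{\pi_\alpha}f'\|_{\pi_\alpha}\le2\omega_2$. Lemma 1(ii) and (iii) give $\|q'\|_\pi\lesssim\sqrt\alpha$, so $q'$ meets the first condition of step 3(c). That step did not end the phase, and hence $\rho^\nu(1_D\operatorname{gap}q')\le\eta+\zeta$. Since $\nu-\pi$ is supported on $D$, Equation 8 yields
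$$\rho^\nu(\lambda1_{D_2})\lesssim\alpha+\eta+\omega_2/\sqrt\alpha\lesssim\eta .$$

Now let $g$ be either $G^{\pi_\alpha}f$, with $|f|\le1_{D_1}$, or $Q^{\pi_\alpha}$. Equation 6 in the first case, and Theorem 3(a) in the second, give
$$\rho^\nu(\lambda\operatorname{gap}g)\le R\,\rho^\nu(\lambda1_{D_2})+2\omega_1/\alpha\lesssim\eta .$$
Choose a member of $\mathcal Q$ within $2\omega_1$ of $g$ in $\|\cdot\|_{\pi_\alpha}$. By Lemma 1(iii), it is within $O(\sqrt\alpha)$ of $G^\pi f$, respectively $Q^\pi$, in $\|\cdot\|_\pi$. In Equation 8, we may drop $\lambda$ and $\alpha$ and replace $g$ by this member, at a total cost of $O(\eta)$. This proves both pairs of bounds.

The last claim follows because $|f_i|\le1_{D^i}$ and $\eta\ll\tau$. ■

Let $L=2C\log(T+2)$, and note that $L\lesssim1$. We say that $\nu$ is *covered* in the current phase if
$$\sum_x\frac{\rho^\nu(x)^2}{\bar\rho(x)+\rho^\nu(x)/T}\le L .$$
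In that case, the Cauchy-Schwarz inequality gives, for every state function $g$,
$$\rho^\nu(|g|)\lesssim\bar\rho(g^2)^{1/2}+\beta\|g\|_\infty .\tag{9}$$

**Lemma 10 (Progress)** *If a phase ends with $\nu_k=\nu$, then $\nu$ is not covered.*

**Proof** Suppose that $\nu$ is covered. If the phase ended in step 3(c), then (T1) gives $\|1_Dq'\|_{\bar\pi}\lesssim\beta$. Equation 9 then gives $\rho^\nu(1_D\operatorname{gap}q')\lesssim\beta$, which contradicts $\beta\ll\eta$. So the phase ended in step 3(e). We show that step 3(b) would then have returned $\nu$.

*Step 1: averaging the hypotheses.* Set $q_i=0$ for the hypotheses that were just removed. Taking averages over $\mathcal V$ before the removal, define
$$\bar f=\frac{2R}\theta\operatorname{avg}_if_i=\frac{wF}{\max\{w,\theta\}},\qquad\bar q=\frac{2R}\theta\operatorname{avg}_iq_i .$$
The expressions tested in step 3(d) are linear in $(f_i,q_i)$. They are at most $2\tau$ for the retained hypotheses. They are $O(1)$ for the others, which form a fraction less than $\tau$. Hence, for all $q'\in\mathcal Q$,
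$$\langle q',G^\pi\bar f-\bar q\rangle_\pi\lesssim\tau/\theta,\qquad\rho^\nu(\bar f)-\rho(\bar f)-\rho^\nu\big((\nu-\pi)\cdot\bar q\big)\lesssim\tau/\theta .\tag{10}$$

The function $F-\bar f$ is bounded by $2R$ and supported on $D\cap\{w<\theta\}$. The average over $\mathcal V$ of $(\rho+\bar\rho)(D^i\cap\{w<\theta\})$ equals $(\rho+\bar\rho)(w1_{\{w<\theta\}})$, which is at most $2\theta$. By the choice in step 3(a), the support of $F-\bar f$ therefore has $(\rho+\bar\rho)$-mass at most $3\theta$. With Equation 9, we obtain
$$\rho(|F-\bar f|)+\rho^\nu(|F-\bar f|)+\|G^\pi(F-\bar f)\|_\pi\lesssim\sqrt\theta .\tag{11}$$

*Step 2: the chosen hypothesis agrees with the average.* Take $q_r$ from Lemma 9, and let $u=q-q_r-\bar q$. This is a linear combination of members of $\mathcal Q$, with coefficients of total absolute value $O(1/\theta)$. By (T2), Lemma 9 and Equation 10,
$$\langle q',u\rangle_\pi=\langle q',G^\pi(F-\bar f)\rangle_\pi+O(\tau/\theta)\qquad\text{for all }q'\in\mathcal Q .$$
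By linearity and Equation 11,
$$\|u\|_\pi^2\lesssim\sqrt\theta\,\|u\|_\pi+\tau/\theta^2,\qquad\text{so}\qquad\|u\|_\pi\lesssim\sqrt\theta .$$
Test (T1) is bilinear, and thus gives $\|1_Du\|_{\bar\pi}^2\le\|u\|_\pi^2+O(\beta^2/\theta^2)\lesssim\theta$. Since $\operatorname{gap}u\lesssim1/\theta$, Equation 9 yields
$$\rho^\nu\big((\nu-\pi)\cdot u\big)\lesssim\sqrt\theta .$$

*Step 3: the predicted value is correct.* We have $F=(\nu-\pi)\cdot(q_r+\bar q+u)$. Integrating against $\rho^\nu$, and using Lemma 9, Equation 10 and Step 2, gives
$$\rho^\nu(F)=J(\nu)-J(\pi)+\rho^\nu(\bar f)-\rho(\bar f)+O(\sqrt\theta).$$
By Equation 11, we may replace $\bar f$ by $F$. Thus $J(\nu)=J(\pi)+\rho(F)+O(\sqrt\theta)$. By (T3), this is at least $v-\varepsilon/16$. Step 3(b) would have returned $\nu$, a contradiction. ■

**Proof [Theorem 5]** *Accuracy.* By Lemmas 8 and 9, the set $\mathcal V$ never becomes empty when $v\le J_\Pi-\varepsilon/8$. Hence $v\ge J_\Pi-\varepsilon/4$ at all times. Any returned policy has value at least $v-\varepsilon/8-\zeta\ge J_\Pi-\varepsilon/2\ge J^*-\varepsilon$.

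*Number of phases.* We use the potential argument for coverability of Xie et al. (2023). Suppose that all $T$ phases end without returning a policy. Let $y_k=\rho^{\nu_k}$ and $N_k=\sum_{j<k}y_j$. In phase $k$, we have $\bar\rho\ge N_k/T$. Lemma 10 thus gives
$$\sum_x\frac{y_k(x)^2}{N_k(x)+y_k(x)}>\frac LT .$$
On the other hand, $y_k\le C\mu$. In every state, therefore,
$$\sum_{k=1}^T\frac{y_k^2}{N_k+y_k}\le2C\mu\sum_{k=1}^T\frac{y_k}{N_k+y_k+C\mu}\le2C\mu\log(T+2).$$
Summing over states gives $L<L$. So a policy is returned.

*Number of samples.* The target $v$ is lowered $O(1)$ times in total. Each round of step 3 that does not end the phase removes at least a fraction $\tau$ of $\mathcal V$. Hence each set $\mathcal V$ lasts at most $1+\tau^{-1}\log(|\mathcal D||\mathcal Q|)$ rounds. With Lemma 7, the algorithm makes at most $U^{c'}\log(2|\mathcal F|)$ batches of estimates, for an absolute constant $c'$. Each batch contains $O(|\mathcal D||\mathcal Q|^2)$ quantities, all determined before the batch is sampled. Lemma 12 and a union bound over the batches complete the proof. ■

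### 5.2 A Negative Result for Off-Policy Approximation

One might try to prove Theorem 5 by showing that on-policy accuracy implies accuracy under every reachable distribution. The next lemma shows that this implication is false, even for $Q^*$ and even after enlarging the class.

**Lemma 11** *For all integers $\ell\ge2$ and $N\ge1$, there is a family of discounted MDPs with two actions, $\gamma=1-1/\ell$ and $C\le\ell+2$, with the following properties.*

*(i) One class $\mathcal F$, with $\log|\mathcal F|\le3\ell^{3/2}$, has $E(\mathcal F)\le5\sqrt\ell\,e^{-\sqrt\ell/4}$ in every MDP of the family.*

*(ii) Suppose that, in every MDP of the family and under the occupancy of every policy, a class $\mathcal F'$ approximates $Q^*$ up to a baseline with mean squared error less than $1/(1024\ell)$. Then $\log|\mathcal F'|\ge N/8$.*

**Proof** The states are $0,\dots,\ell-1$, then $z_1,\dots,z_N$, and a sink. The initial state is $0$. In state $i$, the two actions move to $i-1$ and $i+1$. Moving left from $0$ pays $1$ and leads to the sink, and all other rewards are zero. Moving right from $\ell-1$ leads to a uniformly random $z_j$. In $z_j$, an action $b_j$ leads back to $\ell-1$, and the other action leads to the sink. The family is indexed by $b\in\{0,1\}^N$. Every occupancy is uniform on $Z=\{z_1,\dots,z_N\}$, so $C\le\ell+2$.

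*(i)* Let $\mathcal F$ consist of the functions that vanish on $Z$ and on the sink, and take values in a grid of $[0,1]$ of spacing $e^{-\sqrt\ell/4}$ elsewhere. Fix a policy and merge $Z$ into one state. Before absorption, the chain has a tridiagonal substochastic matrix $K$. Let $g=(I-\gamma K)^{-1}$.

The occupancy of $Z$ is at most $g(0,\ell-1)/\ell$. The action values on $Z$ are at most $\min\{1,g(\ell-1,0)\}$. So $Z$ contributes at most $g(0,\ell-1)g(\ell-1,0)/\ell$ to the squared error.

By continuity, we may assume that the entries next to the diagonal of $K$ are positive. Then $K$ is diagonally similar to a symmetric tridiagonal matrix $S$ with spectrum in $[-1,1]$, and
$$g(0,\ell-1)\,g(\ell-1,0)=\big((I-\gamma S)^{-1}_{0,\ell-1}\big)^2 .$$
Following Demko et al. (1984), we expand in Chebyshev polynomials:
$$\frac1{1-\gamma y}=\frac{1+2\sum_{j\ge1}s^jT_j(y)}{\sqrt{1-\gamma^2}},\qquad s=\frac\gamma{1+\sqrt{1-\gamma^2}}\le\frac1{1+\ell^{-1/2}} .$$
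Terms of degree less than $\ell-1$ do not contribute to the entry $(0,\ell-1)$. That entry is therefore at most $2\sqrt\ell\,s^{\ell-1}/(1-s)\le4\ell e^{-\sqrt\ell/4}$. Adding the grid error proves (i).

*(ii)* We have $Q^*(z_j,b_j)=\gamma^\ell\ge1/4$, while the other action has value $0$. Consider the policy that moves right and acts uniformly on $Z$. It gives $Z$ an occupancy of at least $1/(4\ell)$. A function that does not strictly prefer $b_j$ has squared error at least $1/64$ at $z_j$. An accurate function must thus identify more than $3N/4$ of the bits. By Hoeffding's inequality, one function does so for at most a fraction $e^{-N/8}$ of the vectors $b$. ■

These MDPs are easy to solve. Their purpose is to show that the hypothesis of Theorem 5 does not imply approximate realizability of $Q^*$ on reachable states, on which optimistic value-based analyses rely.

## 6. Conclusions

In this paper, we showed that under coverability and either mixing or restarts, a small on-policy error for all randomized policies is enough to learn a near-optimal policy with an arbitrary finite function class. No lower bound on stationary distributions, Bellman completeness, density-ratio class or simulator is needed. The proof identifies a hidden core of states, makes past exploration on-policy on that core by cloning, and eliminates wrong guesses of the core in polynomial fractions.

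**Technical issues.** Two main issues remain open.

1. *The exponents.* We made no attempt to optimize the constant $c$. We do not know whether the loss can be made linear in $E(\mathcal F)$, or whether the estimation error can have order $n^{-1/2}$.
2. *Computation.* Algorithm 1 enumerates $\mathcal D\times\mathcal Q$. It is open whether a regression oracle for $\mathcal F$ is enough.

**Extensions.** Theorem 2 uses neither a function class nor coverability, so it may be useful under other structural conditions. It would also be interesting to find the smallest natural set of policies over which the on-policy error has to be controlled. By Remark 3 of Section 5.1, the greedy policies do not suffice.

## Appendix A.

In this appendix, we prove the elementary facts about policies and the sampling bound used above.

### A.1 Proof of Lemma 1

*(i)* Let $V^\pi(x)=\sum_a\pi(a|x)Q^\pi(x,a)$, computed before centering, and let $g=(\pi'-\pi)\cdot Q^{\pi'}$. The Bellman equations give
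$$(I-P^\pi)(V^{\pi'}-V^\pi)=g-\big(J(\pi')-J(\pi)\big).$$
Integrating against $\rho^\pi$ gives $J(\pi')-J(\pi)=\rho^\pi(g)$. Solving the equation and applying $P$ gives $Q^{\pi'}-Q^\pi=G^\pi g$. Exchanging $\pi$ and $\pi'$ gives the other two identities. The argument applies to all policies and to any reward, and $G^\pi f$ is the action-value function of the reward $f$.

*(ii)* Before centering, Assumption 1 gives $|G^\pi f|\le4H$ and $|Q^\pi|\le3H$. The operator $f\mapsto(P^\pi)^jf-\rho^\pi(f)$ has norm at most $2\cdot2^{-\lfloor j/H\rfloor}$ on $L^\infty(\rho^\pi)$, and at most $2$ on $L^1(\rho^\pi)$. By the Riesz-Thorin theorem, its norms on $L^2(\rho^\pi)$ sum over $j$ to at most $7H$. For any state function $g$, Jensen's inequality and stationarity give $\|Pg\|_\pi^2\le\rho^\pi(g^2)/\xi$. This proves the bound on $\|G^\pi f\|_\pi$. Finally, replacing an optimal policy $\pi^*$ by $(1-A\xi)\pi^*+\xi\in\Pi$ loses at most $6HA\xi=\varepsilon/2$, by (i).

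*(iii)* The functions $(\pi'-\pi)\cdot G^{\pi'}f$ and $(\pi'-\pi)\cdot Q^{\pi'}$ are bounded by $R\|\pi'-\pi\|_1$. The claims follow from (i), (ii) and the inequality
$$|I^{\pi'}-I^\pi|\le\rho^\pi\operatorname{gap}(Q^{\pi'}-Q^\pi)+R|\rho^{\pi'}-\rho^\pi| .$$

*(iv)* The mixture of the two state-action distributions satisfies the stationarity equations. Its conditional action distribution is $\pi+\lambda(\pi'-\pi)$, and the stationary distribution of that policy is unique. Finally, $\rho^\pi\lambda\le\alpha\rho^{\pi'}/(1-\alpha)$. ■

### A.2 Estimation from a Single Trajectory

**Lemma 12** *Any $M$ of the quantities requested by Algorithm 1 in one batch can be estimated within $\zeta$, with probability at least $1-\delta'$, from $O(\zeta^{-2}\log(2M/\delta'))$ further steps of the trajectory.*

**Proof** Each quantity is a sum of a bounded number of terms of two types, built from known functions of size $O(1)$.

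The first type is an expectation under the stationary state-action distribution of $\pi$, $\nu$ or $\bar\pi$. To sample it, we follow the policy for $N$ steps and record the next state, action and reward. For $\bar\pi$, we follow a uniformly chosen member of $\nu_0,\dots,\nu_{k-1}$. In particular,
$$\bar\rho\big((\pi-\bar\pi)\cdot q\big)=\mathbb E\Big[\sum_a\pi(a|X)q(X,a)-q(X,A_0)\Big],$$
where $(X,A_0)$ has the stationary state-action distribution of $\bar\pi$. So $\bar\pi$ itself is never needed.

The second type is $\langle q,G^\pi f\rangle_\pi$ or $\langle q,Q^\pi\rangle_\pi$. We follow $\pi$ for $N$ steps, record a window $(X_j,A_j)_{0\le j\le N}$, and compute
$$\frac{q(X_0,A_0)}{\pi(A_0|X_0)}\sum_{j=1}^Nf(X_j)\qquad\text{or}\qquad\frac{q(X_0,A_0)}{\pi(A_0|X_0)}\sum_{j=0}^Nr(X_j,A_j).$$
Since $q$ is centered, the constants $\rho^\pi(f)$ and $J(\pi)$ do not affect the mean.

In both cases, the statistic has size $O(N)$. Conditionally on the past, its bias is $O(N2^{-N/H})$ by Assumption 1. Take $N=H\lceil2\log_2(1/\zeta)\rceil$. Then $N\lesssim1$ and the bias is $O(\zeta^2)$. The claim follows by averaging over repetitions, using Azuma's inequality and a union bound. ■

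## References

A. Agarwal, M. Henaff, S. Kakade, and W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. In *Advances in Neural Information Processing Systems*, 2020.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

P. Amortila, D. Foster, N. Jiang, A. Sekhari, and T. Xie. Harnessing density ratios for online reinforcement learning. In *International Conference on Learning Representations*, 2024a.

P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. In *International Conference on Machine Learning*, 2024b.

E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

S. Demko, W. Moss, and P. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

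C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37:276–278, 1966.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *Conference on Learning Theory*, 2022.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning*, 2018.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *International Conference on Machine Learning*, 2017.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

Y. Ke, Z. Zhang, and R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

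M. Lagoudakis and R. Parr. Least-squares policy iteration. *Journal of Machine Learning Research*, 4:1107–1149, 2003.

A. Lazaric, M. Ghavamzadeh, and R. Munos. Finite-sample analysis of least-squares policy iteration. *Journal of Machine Learning Research*, 13:3041–3074, 2012.

Y. Li and L. Yang. On the model-misspecification in reinforcement learning. In *International Conference on Artificial Intelligence and Statistics*, 2024. arXiv:2306.10694.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840, 2024.

Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. In *Advances in Neural Information Processing Systems*, 2024.

M. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

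V. Tkachuk, G. Weisz, and Cs. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. In *Advances in Neural Information Processing Systems*, 2024.

G. Weisz, A. György, and Cs. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. In *Advances in Neural Information Processing Systems*, 2023.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. In *International Conference on Learning Representations*, 2023.
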